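# Unequal Reference Ranks Keep Federated LoRA Moving: A Dichotomy, a Tight Error Floor, and a Repair at No Extra Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

In FedPA-LoRA (Jeon et al., 2026), each client keeps its own factors and is pulled toward a truncation of the average adapter, with the truncation rank set by its bandwidth. We ask whether clients that see different truncations have a state at which all of them can stop. They need not. In sufficiently wide layers, an equilibrium exists for all strongly convex quadratic losses exactly when the effective reference ranks are equal, whatever the local ranks. We show that the truncation term in the known convergence bound is attained up to an absolute constant, and that an arbitrarily small truncation error can drive the global adapter around a circle of constant size forever. The failure extends beyond truncated SVD to every nondegenerate compressor of the aggregate, already with two clients. Finally, building each client's message from that client's own factors removes the error floor at no extra communication cost, provided its reference rank is at least its local rank.

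## 1 Introduction

Low-Rank Adaptation (LoRA) writes a weight update as a product $BA$ of two thin matrices (Hu et al., 2022). In federated fine-tuning, devices differ both in the rank they can train and in the rank they can download. FedPA-LoRA separates these budgets. Client $i$ keeps rank-$r_i$ factors throughout training and penalizes the distance from their product to a rank-$R_i$ reference supplied by the server.

Jeon et al. prove convergence for homogeneous ranks. For heterogeneous ranks, their bound has an additional term proportional to the squared truncation error. An upper bound does not tell us what this term means. It could be an artifact of the proof, since the bounded quantity measures each client against the reference that it actually receives. One might expect truncation to shift the point at which training stops, while still allowing it to stop.

We show that such a point may not exist. With a common reference, all clients descend one potential. With different references, the influence of one client on another is not returned in kind, and the clients can chase each other indefinitely.

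**Contributions.**

- We give two clients with isotropic least-squares losses that have no equilibrium for any regularization strength (Proposition 1). We then classify all rank profiles (Theorem 1).
- We match the known error floor up to an absolute constant, for arbitrarily small truncation errors (Theorem 2).
- We show that replacing truncated SVD by another responsive function of the aggregate does not help (Theorem 3).
- We introduce client-adapted references, which remove the floor. One variant recovers the homogeneous rate $O((T\tau)^{-1/2})$ (Theorem 4).

## 2 Related Work

### 2.1 Heterogeneous Federated LoRA

HetLoRA (Cho et al., 2024) and FlexLoRA (Bai et al., 2024) overwrite local factors with truncated global factors. Wu et al. (2026) show that aggregation across unequal ranks can collapse the global spectrum onto the smallest rank. The bound for SeFoRA (Xia et al., 2026) contains a spectral-tail term, as does the bound for FedPA-LoRA. Wang et al. (2026) compress uploads by projecting them onto the tangent space of the global adapter. These works do not settle whether product-aligned clients have an equilibrium.

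### 2.2 Non-Gradient Dynamics

Quadratic coupling to a common model is standard in personalization (Hanzely and Richtárik, 2020; Dinh et al., 2020), and it yields a potential game (Monderer and Shapley, 1996). The closest non-convergence result we know is that of Charles and Rush (2021), who exhibit periodic FedAvg dynamics using non-convex losses and many local steps. Beznosikov et al. (2020) show that biased compression of uploaded gradients can cause divergence. Rotation caused by non-reciprocal coupling is well known for oscillators (Sakaguchi and Kuramoto, 1986; Fruchart et al., 2021), and our examples use that mechanism.

**Our work.** Here the losses are strongly convex, uploads are exact, and one local step suffices. The failure comes from unequal downlink ranks. Our repair uses a known matrix formula, the generalized Nyström approximation (Nakatsukasa, 2020), which also appears as the orthographic retraction (Absil and Oseledets, 2015).

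## 3 Motivating Example

### 3.1 Setup

We absorb the frozen weights into the losses $f_i:\mathbb R^{d\times d}\to\mathbb R$. Unmarked norms are Frobenius norms, and $[X]_R$ is a best rank-$R$ approximation of $X$. Our lower bounds hold for every way of breaking ties.

Client $i\in\{1,\dots,N\}$ holds factors $z_i=(B_i,A_i)$ of inner dimension $r_i$. Write
$$X_i=B_iA_i,\qquad \bar X=\frac1N\sum_iX_i,\qquad R_g=\max_iR_i,\qquad X_g=[\bar X]_{R_g}.$$
Initially $B_i=0$, and $A_i$ consists of the first $r_i$ rows of a common matrix $A^{(0)}$. In each of $T$ rounds, the server computes an SVD of $\bar X$ and sends $Y_i=[\bar X]_{R_i}$. The client then takes $\tau$ gradient steps on
$$\mathcal L_i(z;Y_i)=f_i(BA)+\frac\lambda2\|BA-Y_i\|^2,\qquad\lambda>0. \tag{1}$$

An **equilibrium** is a state in which every $z_i$ minimizes (1) for the reference computed from that state. We number the local steps consecutively by $s$ and define the **residual**
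$$\mathcal R_s=\frac1N\sum_i\|\nabla\mathcal L_i(z_i^s;Y_i^s)\|^2 .$$

Under the assumptions recalled in Section 5.2, with an average loss bounded below and a step size $0<\eta\le1$, Jeon et al. (2026, Theorem 2) prove
$$\frac1{T\tau}\sum_s\mathbb E\mathcal R_s\le\frac{2\widetilde D}{\eta T\tau}+2M_\lambda\eta+\lambda^2(C_A^2+C_B^2)\delta^2 . \tag{2}$$
Here $C_A$ and $C_B$ bound the factors, and $\widetilde D$ and $M_\lambda$ do not depend on $T$ or $\tau$. The truncation error $\delta^2$ is the expected supremum of $\|X_g-Y_i\|^2$ over rounds and clients.

### 3.2 Two Clients with No Equilibrium

Let $d\ge4$ and $0<\gamma<\pi$. Choose $U,V_1,V_2\in\mathbb R^{d\times2}$, each with orthonormal columns supported on the first four coordinates, such that $V_1^\top V_2$ is one half of the rotation by $\gamma$. Take
$$N=2,\qquad r_1=r_2=1,\qquad f_i(X)=\frac L2\|X-M_i\|^2,\qquad M_i=UV_i^\top. \tag{3}$$

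Write $n(\theta)=(\cos\theta,\sin\theta)^\top$. The best rank-one fits for client $i$ form the circle $u_iv_i^\top$, where $u_i=Un(\theta_i)$ and $v_i=V_in(\theta_i)$. With $\phi=\theta_1-\theta_2$, set
$$x=u_1^\top u_2=\cos\phi,\qquad y=v_1^\top v_2=\tfrac12\cos(\phi-\gamma).$$
Primes on functions of $\phi$ denote derivatives.

**Proposition 1.** *Let $(R_1,R_2)=(1,2)$ in (3). For all $L,\lambda>0$, there is no state with $X_1\neq0$ and $X_2\ne0$ at which both local gradients vanish. There is also no equilibrium.*

*Proof.* Suppose that such a state exists. Put $\ell=\lambda/(2L)$ and $X_i=u_ia_i^\top$ with $\|u_i\|=1$. The gradients vanish exactly when
$$(M_i+2\ell Y_i)^\top u_i=(1+2\ell)a_i,\qquad (M_i+2\ell Y_i)a_i=(1+2\ell)\|a_i\|^2u_i. \tag{4}$$
Let $\Pi=I-UU^\top$. Each $Y_i$ is $\bar X$ times an orthogonal projector, so the second equation gives $(1+2\ell)\|\Pi X_i\|\le2\ell\|\Pi\bar X\|$. Averaging over $i$ shows that $\Pi X_i=0$. Hence $u_i=Un(\theta_i)$ for some $\theta_i$.

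Write $Y_1=uu^\top\bar X$, where $u=Un(\theta_0)$ is a top left singular vector. Put $c_i=\cos(\theta_i-\theta_0)$ and $s_i=\sin(\theta_i-\theta_0)$. The first equation in (4) becomes
$$v_1=(1+2\ell-\ell c_1^2)a_1-\ell c_1c_2a_2,\qquad v_2=-\ell\cos\phi\,a_1+(1+\ell)a_2. \tag{5}$$
This system has determinant $D\ge(1+\ell)^2-\ell^2>0$. With $p=a_1^\top a_2$, comparing Gram determinants gives
$$\|a_1\|^2\|a_2\|^2-p^2=(1-y^2)/D^2>0. \tag{6}$$

Solve (5) for $a_i$ and pair the second equation in (4) with $\partial u_i/\partial\theta_i$. Setting
$$E=y'/D,\qquad P_1=c_1\|a_1\|^2+c_2p,\qquad P_2=c_2\|a_2\|^2+c_1p,$$
we obtain the first two identities below. The third says that $u$ is an eigenvector of $\bar X\bar X^\top$.
$$c_1c_2E=s_1P_1,\qquad E\cos\phi=p\sin\phi,\qquad s_1P_1+s_2P_2=0. \tag{7}$$

*Case $c_1c_2\ne0$.* Put $t_i=s_i/c_i$, $\alpha_1=\|a_1\|^2c_1/c_2$ and $\alpha_2=\|a_2\|^2c_2/c_1$. Then (7) reads
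$$E=t_1(\alpha_1+p)=-t_2(\alpha_2+p),\qquad E(1+t_1t_2)=p(t_1-t_2).$$
If $E\neq0$, eliminating $t_1$ and $t_2$ gives $E^2=\alpha_1\alpha_2-p^2$. By (6), this says $y^2+y'^2=1$, whereas $y^2+y'^2=1/4$. If $E=0$, then $\phi\equiv\gamma\pmod\pi$, so $p=0$ by (7). This forces $t_1=t_2=0$ and hence $\sin\phi=0$, a contradiction.

*Case $c_1c_2=0$.* By (6), $\bar X\ne0$, so $\bar X^\top u\ne0$ and exactly one $c_i$ vanishes. Now $s_1P_1=s_2P_2=0$, which forces $p=0$ and $s_j=0$ for the other index $j$. Thus $\cos\phi=0$, and (5) makes each $a_i$ parallel to $v_i$. Then $p=0$ contradicts $y=\pm\frac12\sin\gamma\ne0$.

Finally, if $X_i=0$, then $Y_i$ has rank at most one while $M_i$ has rank two. The best response $[M_i+2\ell Y_i]_1/(1+2\ell)$ is then nonzero, so the state is not an equilibrium. ∎

The proposition does not depend on the local optimizer. By Theorem 1(a) below, the same losses do have an equilibrium when $(R_1,R_2)=(1,1)$. Giving one client more bandwidth destroys it.

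## 4 Limits of Rank-Specific References

Throughout this section, gradients are exact, and $\lambda>0$, $\tau\ge1$ and $K>0$ are arbitrary. Each lower bound supplies a loss scale $L$ and constants $\mu_0,t_0>0$, none of which depends on $T$.

A finite or infinite run is **admissible** if its step sizes satisfy
$$0<L\eta_s\le\mu_0,\qquad\sum_s(L\eta_s)^2\le K.$$
It **has floor $a$** if its factors obey a bound independent of the schedule and $\mathcal R_s\ge a$ whenever $L\sum_{j<s}\eta_j\ge t_0$. For $\eta=\Theta((T\tau)^{-1/2})$, the excluded steps are a vanishing fraction of the run. The left side of (2) then has lower limit at least $a$.

### 4.1 Which Rank Profiles Are Safe

Let $\rho=\sum_ir_i$. Since $\bar X$ has rank at most $\rho$, we call $\min(R_i,\rho)$ the effective reference rank of client $i$.

**Theorem 1 (Dichotomy).** *Let $d\ge\rho+2$.*

*(a) If all effective reference ranks are equal, every family of continuous coercive losses has an equilibrium, and $\delta=0$ in (2).*

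*(b) Otherwise, there is a nonempty open set of strongly convex quadratic losses with no equilibrium. For these losses and a nonempty open set of initializations $A^{(0)}$, every admissible run has floor $c\lambda^2$. The constant $c>0$ depends only on the ranks and $d$.*

Part (a) is the potential argument of Jeon et al., and part (b) is new. The profile $r_i=R_i\in\{2,4,16\}$, for example, falls under (b). For two rank-one clients, the initializations can have any Gaussian probability below one, with the constants depending on that probability.

### 4.2 Tightness of the Error Floor

**Theorem 2 (Tight floor).** *There is an absolute constant $c>0$ with the following property. For every $\delta_0\in(0,1]$, there are an instance (3) with $(R_1,R_2)=(1,2)$ and an initialization $A^{(0)}$ such that every admissible run has*
$$C_A=C_B=2,\qquad\delta\le\delta_0,\qquad\text{floor }c\lambda^2\delta_0^2 .$$
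*If $\sum_s\eta_s=\infty$, then $X_g$ eventually stays within $\delta_0/10$ of a circle of diameter greater than one and travels around it infinitely often.*

The last term of (2) is therefore optimal up to an absolute constant. Appendix A.3 checks that the assumptions and the step size of Jeon et al. are covered.

### 4.3 Other Compressors of the Aggregate

Consider again two rank-one clients. Client 2 receives $\bar X$, and client 1 receives $\Phi(\bar X)$, where $\Phi$ is any map whose values have rank at most one. The tangent space at $X_i=u_iv_i^\top$ is $\mathcal T_i=\{wv_i^\top+u_i\tilde w^\top\}$.

We call $\Phi$ **responsive** if there are rank-one matrices $X_1,X_2$ with a rank-two mean $\bar X$ such that $\Phi$ is $C^1$ on the rank-two matrices near $\bar X$, and the bilinear form
$$\mathsf F(\xi_1,\xi_2)=\langle\xi_1,D\Phi(\bar X)\xi_2\rangle\qquad\text{on }\mathcal T_1\times\mathcal T_2$$
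has rank at least two. This asks only that, at some state, client 1 can sense client 2 in two independent directions.

By continuity, any map that is $C^1$ near a rank-one matrix and fixes the nearby rank-one matrices is responsive. Examples include truncated SVD, and randomized SVD or Nyström approximation with fixed test vectors.

**Theorem 3 (Impossibility).** *Let $d\ge3$. For every responsive $\Phi$, there are strongly convex quadratic losses, a nonempty open set of initial factors $(z_1,z_2)$, and $c>0$ such that every admissible run has floor $c\lambda^2$.*

## 5 Proposed Method: Client-Adapted References

### 5.1 Construction

Theorem 3 suggests letting the message depend on the receiving client's factors, which the FedPA-LoRA server already holds. Define
$$\pi_z(G)=(GA^\top,B^\top G),\qquad\text{so that}\qquad\|\pi_z(G)\|\le\|G\|_2\|z\|.$$
The gradient of (1) depends on the reference $Y$ only through $\pi_z(Y)$. This consists of $2dr_i$ numbers, whatever the rank of $Y$.

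Suppose that $R_i\ge\min(r_i,R_g)$ for every $i$. Clients with $R_i=R_g$ receive $X_g$ as before. For any other client, let $z^0=(B^0,A^0)$ be its factors at the start of the round. We give two variants, each of which sends $2dr_i$ numbers.

**Sketch variant.** The server sends $\pi_{z^0}(X_g)$. The client uses the local objective
$$f_i(BA)+\frac\lambda2\|BA\|^2-\lambda\langle\pi_{z^0}(X_g),z\rangle .$$

**Server-only variant.** The client is unchanged. Choose $U,V\in\mathbb R^{d\times r_i}$ with orthonormal columns whose spans contain the columns of $B^0$ and the rows of $A^0$, respectively. Put $P=U^\top X_gV$, and obtain $\widetilde P$ by raising every singular value of $P$ below a threshold $\nu$ to $\nu$. The server sends, in factored form, the rank-$r_i$ reference
$$Y_i=(\widetilde XV)\widetilde P^{-1}(U^\top\widetilde X),\qquad\widetilde X=X_g+U(\widetilde P-P)V^\top. \tag{8}$$

The budget $\min(r_i,R_g)$ is the smallest at which a reference can reproduce the untruncated gradient. Doing so requires $YA^\top=X_gA^\top$, and the right side generically has that rank. With a smaller budget, the sketch can be spread over $\lceil r_i/R_i\rceil$ rounds while training pauses.

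### 5.2 Convergence Analysis

We use the four assumptions of Jeon et al.

**Assumption 1.** Each $f_i$ is $L_s$-smooth.

**Assumption 2.** Stochastic gradients of $f_i$ are conditionally unbiased and have norm at most $G_f$.

**Assumption 3.** All iterates satisfy $\|A_i\|\le C_A$ and $\|B_i\|\le C_B$.

**Assumption 4.** Each $f_i$ is $L_c$-Lipschitz.

Put
$$C=C_AC_B,\qquad C_Z^2=C_A^2+C_B^2,\qquad\sigma=G_fC_Z,\qquad\beta=(L_s+\lambda)C_Z^2+L_c+2\lambda C.$$
Let $\mathcal R_s$ be the residual of the objectives that the clients actually use. Let $\mathcal R_s^\circ$ be the residual of (1) with every reference replaced by $X_g$. The latter measures stationarity of the joint objective
$$\Psi=\frac1N\sum_i\mathcal L_i(z_i;X_g).$$

**Theorem 4 (No floor).** *Set $(\nu,\Lambda)=(0,C)$ for the sketch variant. For the server-only variant, take $0<\nu\le C$ and $\Lambda=5C^2/\nu$. Under Assumptions 1–4, if $4\beta\eta\le1$ and $4\lambda\Lambda\eta\tau\le1$, then*
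$$\frac1{T\tau}\sum_s\mathbb E[\mathcal R_s+\mathcal R_s^\circ]\le\frac{4L_cC}{\eta T\tau}+2\beta\sigma^2\eta+4\lambda^2C_Z^2\nu^2+8\lambda^2\Lambda^2\sigma^2\eta^2\tau .$$

For $\eta=\Theta((T\tau)^{-1/2})$ and large $T$, the sketch variant attains $O((T\tau)^{-1/2})$. The server-only variant attains $O(T^{-1/2})$ with $\nu=CT^{-1/4}$. Neither bound involves $\delta$. Appendix E also shows that, on the quadratic instances of Theorems 1 and 2, the sketch variant keeps its factors bounded without Assumption 3.

## 6 Conclusion

In product-aligned federated LoRA, unequal local ranks preserve equilibria, whereas unequal effective reference ranks can destroy them. The resulting error floor is tight, and messages adapted to each client's factors remove it.

These are worst-case results, and we make no claim about accuracy on language benchmarks. Proposition 1 holds for every $\lambda/L$, but our trajectory lower bounds take this ratio to be small. Theorem 3 does not cover servers with memory or fresh randomness.

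## References

- P.-A. Absil and I. Oseledets. Low-rank retractions: a survey and new results. *Comput. Optim. Appl.*, 2015.
- J. Bai et al. Federated fine-tuning of large language models under heterogeneous tasks and client resources. *NeurIPS*, 2024.
- A. Beznosikov, S. Horváth, P. Richtárik and M. Safaryan. On biased compression for distributed learning. arXiv:2002.12410, 2020.
- Z. Charles and K. Rush. Iterated vector fields and conservatism, with applications to federated learning. arXiv:2109.03973, 2021.
- Y. J. Cho et al. Heterogeneous LoRA for federated fine-tuning of on-device foundation models. *EMNLP*, 2024.
- C. T. Dinh, N. H. Tran and T. D. Nguyen. Personalized federated learning with Moreau envelopes. *NeurIPS*, 2020.
- S. Du, W. Hu and J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. *NeurIPS*, 2018.
- M. Fruchart, R. Hanai, P. Littlewood and V. Vitelli. Non-reciprocal phase transitions. *Nature*, 2021.
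- F. Hanzely and P. Richtárik. Federated learning of a mixture of global and local models. arXiv:2002.05516, 2020.
- E. Hu et al. LoRA: low-rank adaptation of large language models. *ICLR*, 2022.
- J. Jeon, R. E. Ali, D. Kwon, M. Her, J. Kim and J. So. FedPA-LoRA: product-aligned framework for mitigating aggregation and initialization errors in heterogeneous federated LoRA. arXiv:2608.15381, 2026.
- D. Monderer and L. Shapley. Potential games. *Games Econ. Behav.*, 1996.
- Y. Nakatsukasa. Fast and stable randomized low-rank matrix approximation. arXiv:2009.11392, 2020.
- H. Sakaguchi and Y. Kuramoto. A soluble active rotator model showing phase transitions via mutual entrainment. *Prog. Theor. Phys.*, 1986.
- S. Wang et al. On the observability of heterogeneous federated LoRA under secure aggregation via tangent-space error feedback. arXiv:2612.17976, 2026.
- F. Wu, J. Hu, G. Min and S. Wang. Preventing rank collapse in federated low-rank adaptation with client heterogeneity. arXiv:2602.13486, 2026.
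- Y. Xia, T. Jahani-Nezhad, M. Bakshi and R. Bitar. SeFoRA: sketch-aggregated federated low-rank adaptation with heterogeneous client ranks. arXiv:2608.10144, 2026.

# Appendices

Appendix A contains the tools shared by the lower bounds. Appendices B–E prove Theorems 1–4 in order.

## A Preliminary Lemmas

### A.1 Trapping Near the Best Low-Rank Fits

Let $q$ be a strongly convex quadratic, and put
$$Q(z)=q(BA)-\min_{\operatorname{rank}X\le r}q(X),\qquad H(z)=AA^\top-B^\top B.$$
Gradient flow conserves $H$ (Du et al., 2018). In a discrete step $z^+=z-\mu g$ with $g=\pi_z(G)$, the first-order terms cancel, so
$$\|H(z^+)-H(z)\|\le\mu^2\|g\|^2. \tag{9}$$
Also, $\|H\|^2=\|AA^\top\|^2+\|B^\top B\|^2-2\|BA\|^2$. Bounds on $Q$ and $H$ therefore bound the factors. In particular, every gradient-flow trajectory of $Q$ is bounded, and $Q$ tends to a critical value along it. The **basin** is the set of starting points for which this value is zero.

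**Lemma 1.** *The basin is open and contains $\{Q\le\zeta\}$ for some $\zeta>0$. Let $\mathcal Z$ be a compact subset of it. For all $K>0$ and $\epsilon\in(0,1]$, there are $\epsilon_0,t_0>0$ with the following property. Suppose that $z^0\in\mathcal Z$ and*
$$z^{s+1}=z^s-\mu_s\big(\nabla Q(z^s)+\pi_{z^s}(E^s)\big),\qquad 0<\mu_s\le\epsilon_0,\quad\|E^s\|\le\epsilon_0,\quad\sum_s\mu_s^2\le K.$$
*Measure time by $\sum_{j<s}\mu_j$. Until time $t_0$, the sequence is within $\epsilon$ of the gradient flow. From time $t_0$ on, $Q(z^s)\le\epsilon$. At all times, $\|H(z^s)-H(z^0)\|\le\epsilon$.*

*Proof.* A polynomial has finitely many critical values, so $Q$ has none in $(0,\zeta]$ for small $\zeta$. Together with continuous dependence on the starting point, this proves the first sentence.

Consider the compact set $\mathcal C=\{Q\le\zeta,\ \|H\|\le1+\max_{\mathcal Z}\|H\|\}$. Since $\nabla Q$ vanishes where $Q=0$, we can take $\zeta\le\epsilon$ so small that $\|\nabla Q\|^2\le\epsilon/(8K)$ on $\mathcal C$. By compactness and monotonicity, all flows from $\mathcal Z$ satisfy $Q\le\zeta/4$ at a common time $t_0$.

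For small $\epsilon_0$, the finite-time error bound for Euler's method gives the claimed closeness. It also ensures that, on first reaching time $t_0$, the sequence has $Q\le\zeta/2$ and has changed $H$ by at most $\epsilon/2$.

We continue by induction. On $\mathcal C\cap\{Q\ge\zeta/2\}$ the gradient is bounded away from zero, so a step decreases $Q$ when $\epsilon_0$ is small. From $\mathcal C\cap\{Q\le\zeta/2\}$, a small step cannot raise $Q$ above $\zeta$. Each of these update directions has squared norm at most $\epsilon/(2K)$. By (9), together they change $H$ by at most $\epsilon/2$. The sequence therefore stays in $\mathcal C$. ∎

### A.2 From Torques to a Floor

Let $f_i=Lq_i+\lambda h_i$, where $q_i$ and $h_i$ are quadratics and $q_i$ is strongly convex. Define $Q_i$ from $q_i$ as above. Let $\Gamma_i$ be the set of minimizers of $q_i$ among matrices of rank at most $r_i$, and put $\Gamma=\prod_i\Gamma_i$.

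Suppose that, for $i=1,2$, the function $q_i$ is invariant under $X\mapsto e^{\theta\Omega_i}Xe^{\theta\widetilde\Omega_i}$ for all $\theta$. Define the **torque**
$$\omega_i=\langle Y_i-X_i-\nabla h_i(X_i),\dot X_i\rangle,\qquad\dot X_i=\Omega_iX_i+X_i\widetilde\Omega_i .$$
Invariance gives $\langle\nabla q_i(X_i),\dot X_i\rangle=0$. Hence, at every state,
$$\big\langle\nabla\mathcal L_i(z_i;Y_i),(\Omega_iB_i,A_i\widetilde\Omega_i)\big\rangle=-\lambda\omega_i. \tag{10}$$

**Lemma 2.** *Let $\mathcal Z$ be a compact set of initial states whose components lie in their basins. Suppose that:*

1. *The references are bounded near $\Gamma$ and near the gradient flows of the $Q_i$ from $\mathcal Z$, and the reference rule has a closed graph near $\Gamma$.*
2. *On $\Gamma$, $(\omega_1,\omega_2)\ne(0,0)$ for every permitted choice of references.*

*Then, for large $L/\lambda$ and small $\mu_0$, every admissible run from $\mathcal Z$ has floor $c\lambda^2$. The constant $c>0$ is independent of $K,\tau,L,\lambda$, and the conclusion is uniform under small perturbations of the $h_i$.*

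*Proof.* By compactness and the closed graph, $\omega_1^2+\omega_2^2$ is bounded below by a positive constant whenever the products are close to $\Gamma$ and the references are computed from nearby products. This remains true after small changes to the $h_i$.

Each client follows the recursion of Lemma 1 with
$$\mu_s=L\eta_s,\qquad E^s=\frac\lambda L\big(\nabla h_i(X_i)+X_i-Y_i\big).$$
Apply that lemma inductively to initial segments of the run. Its conclusions keep the bracket bounded, so $\|E^s\|\le\epsilon_0$ holds at the next step when $L/\lambda$ is large. After time $t_0$, the products are close to $\Gamma$, and they move by $O(\tau\mu_0)$ within a round. The factor bound depends only on $\mathcal Z$ and the $q_i$. Applying Cauchy–Schwarz to (10) gives the floor. ∎

Truncated SVD always satisfies the first condition.

### A.3 Compatibility with the Known Upper Bound

Quadratics are not globally Lipschitz, but our runs are bounded. Choose $G=\Theta(L)$ larger than the gradient norms on the visited region, and replace $f_i$ by
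$$X\mapsto\inf_{W}\{f_i(W)+G\|X-W\|\}.$$
This function is convex, equally smooth, $G$-Lipschitz and bounded below. It agrees with $f_i$ on the visited region, so the run is unchanged and Assumptions 1–4 hold.

Jeon et al. choose $\eta^2=\widetilde D/(M_\lambda T\tau)$. Here $\widetilde D=O(L)$ and $M_\lambda\ge C_AC_BG^3$. Their step size is thus admissible for large $T$, with $K$ independent of $L$.

## B Proof of Theorem 1

**Part (a).** All clients receive $X_g$, so $\delta=0$. The joint objective $\Psi$ is coercive in $(X_1,\dots,X_N,X_g)$ and attains its minimum under the rank constraints. At a minimizer, each $X_i$ is a best response to $X_g$. The identity
$$\frac1N\sum_i\|X_i-Y\|^2=\frac1N\sum_i\|X_i-\bar X\|^2+\|\bar X-Y\|^2 \tag{11}$$
shows that the optimal choices of $X_g$ are exactly the matrices $[\bar X]_{R_g}$. The minimizer is therefore an equilibrium.

**Part (b), Step 1: Two clients.** In (3), take $q_i=\frac12\|X-M_i\|^2$ and $h_i=0$. Rotating the ranges of $U$ and $V_i$ by the same angle preserves $q_i$. On $\Gamma$, this gives $\dot X_i=\partial(u_iv_i^\top)/\partial\theta_i$.

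The decomposition
$$u_1v_1^\top+u_2v_2^\top=\sum_\pm\tfrac12(u_1\pm u_2)(v_1\pm v_2)^\top$$
is an SVD with singular values $\sqrt{(1\pm x)(1\pm y)}$. If $x+y\neq0$, the unique top component has sign $\varsigma=\operatorname{sign}(x+y)$. Pairing the references with $\dot X_i$ yields
$$N\omega_1=\tfrac12\big[(xy)'+\varsigma(x+y)'\big],\qquad N\omega_2=-(xy)'. \tag{12}$$
The second formula also holds at ties. With $\psi=\phi-\gamma/2$,
$$(xy)'=-\tfrac12\sin2\psi,\qquad x+y=\tfrac32\cos\tfrac\gamma2\cos\psi-\tfrac12\sin\tfrac\gamma2\sin\psi. \tag{13}$$
If $\omega_2=0$, then $\psi\in\frac\pi2\mathbb Z$. At these points both $x+y$ and $(x+y)'$ are nonzero, so $\omega_1\ne0$.

**Step 2: General profiles.** Fix $\gamma=\pi/2$. Relabel the clients so that $R_1<\rho$ and $R_2>R_1$. Regard client $i$ as having $r_i$ rank-one slots. The first slots of clients 1 and 2 are *active*, and they share coordinates $1,\dots,4$.

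Give each of the other $\rho-2$ slots its own coordinate $j\ge5$ and a value $m_j$. Let $R_1-1$ of these values equal $3$, and let the rest equal a small $m>0$. Define
$$M_i=\mathbf 1_{\{i\le2\}}UV_i^\top+\sum_{j\text{ owned by }i}m_je_je_j^\top,\qquad q_i(X)=\tfrac12\|P(X-M_i)\|^2,$$
where $P$ is diagonal, with entries $2/m_j$ on the added coordinates and $1$ elsewhere.

The added singular values of $PM_i$ equal $2$, and the active ones equal $1$. By Eckart–Young applied to $PX$, every matrix in $\Gamma_i$ fits the added entries exactly. For $i\le2$, its active part is $u_iv_i^\top$.

On $\Gamma$, the top active singular value of $N\bar X$ lies in $[1/\sqrt2,2]$. Thus $NY_1$ consists of the $R_1-1$ large entries and a top active component, and $N\omega_1$ is as in Step 1. At most $R_1+1\le R_2$ singular values of $N\bar X$ exceed $m$. Hence $\|N\bar X-NY_2\|_2\le m$, and $N\omega_2$ differs from (12) by at most $2m$. By compactness, the torques have no common zero when $m$ is small.

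**Step 3: Initialization.** First consider a rank-one problem $\frac12\|P(ba^\top-M)\|^2$ in which $PM$ has only one distinct nonzero singular value. At a critical point, $Pba^\top$ is either zero or a singular component of $PM$. The only critical values are therefore the value at zero and the minimum. The flow from $(0,a)$ with $Ma\ne0$ decreases strictly at first, so its value tends to the minimum.

Now group the coordinates of the $k$-th slots of all clients into block $k$. Support row $k$ of $A^{(0)}$ on that block and choose it generically there. The matrices $P$ and $M_i$ are block diagonal. Each client's flow thus splits into rank-one problems of the type just considered, and their minima sum to the rank-$r_i$ minimum of $q_i$.

This initialization lies in every basin, and so does a compact neighborhood of it. Lemma 2 gives the floor for all sufficiently small quadratics $h_i$, which form an open set. For two rank-one clients, every $a$ with $V_1^\top a\ne0$ and $V_2^\top a\ne0$ qualifies. Compact subsets of this set have Gaussian probability arbitrarily close to one.

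**Step 4: No equilibrium.** At an equilibrium, compare $X_i$ with a point of $\Gamma_i$ and use $\|Y_i\|\le\max_j\|X_j\|$. This gives
$$Q_i(z_i)=O(\lambda/L)\big(1+\max_j\|X_j\|^2\big).$$
For large $L/\lambda$, strong convexity first bounds the products and then places them near $\Gamma$. Some torque is nonzero there, which contradicts (10). ∎

## C Proof of Theorem 2

Take $\gamma=c_0\delta_0$ for a small absolute constant $c_0$, and put $\kappa=\lambda/L$. Write $X_i=b_ia_i^\top$, and initialize $b_i=0$ and $a_i=V_2n(0)$. By Appendix B, this lies in both basins. Lemma 1 therefore applies as in the proof of Lemma 2, with any tolerance $\epsilon$. We choose $\epsilon$ small in terms of $\gamma$, and then choose $\kappa$ and $\mu_0$ small.

Along the flow, $q_i\le q_i(0)$, which implies $\|X_i\|\le2$. Also, $H=\|a_i\|^2-\|b_i\|^2=1$. Both factor norms are thus below $1.7$, and the run satisfies $C_A=C_B=2$.

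**Step 1: A slowly moving phase.** By induction, $b_i$ stays in the range of $U$. Drop the client index, and identify $U^\top b$ and $V^\top a$ with complex numbers $\mathsf b$ and $\mathsf a$. One step reads
$$\mathsf b^+=\mathsf b+\mu\big[\mathsf a-\|a\|^2\mathsf b+\kappa U^\top(Y-X)a\big],$$
$$\mathsf a^+=\mathsf a+\mu\big[\mathsf b-\|b\|^2\mathsf a+\kappa V^\top(Y-X)^\top b\big].$$
The quantity $\chi=\operatorname{Im}(\bar{\mathsf b}\mathsf a)$ starts at zero and satisfies
$$\chi^+=\big[(1-\mu\|a\|^2)(1-\mu\|b\|^2)-\mu^2\big]\chi+O(\mu\kappa).$$
Since $\|a\|^2\ge H\ge1/2$, the bracket lies in $[0,1-\mu/2]$. Hence $\chi=O(\kappa)$ at all times.

Let $\varphi=(1+\sqrt5)/2$ and $w=\mathsf b+\varphi\mathsf a$. Using $\varphi-1=1/\varphi$, we get
$$w^+=w+\mu\big[(\varphi^{-1}-\|b\|^2)w+(1-H)\mathsf b+\kappa p\big],$$
where $p=U^\top(Y-X)a+\varphi V^\top(Y-X)^\top b$.

Along the flow, $w$ solves a scalar linear equation and never vanishes. The set $\{Q=0,H=1\}$ consists of the points
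$$b=\varphi^{-1/2}Un(\theta),\qquad a=\varphi^{1/2}Vn(\theta).$$
At these points, $w=\sqrt{5\varphi}\,e^{\mathrm i\theta}$ and $\operatorname{Im}(p/w)=\omega/\sqrt5$. By Lemma 1, $|w|$ is bounded below along the run.

Let $\vartheta$ be the argument of $w$, lifted to $\mathbb R$. Since $\operatorname{Im}(\bar w\mathsf b)=-\varphi\chi=O(\kappa)$,
$$\vartheta^+-\vartheta=\mu\kappa\big[\operatorname{Im}(p/w)+O(\epsilon+\mu_0)\big]. \tag{14}$$

**Step 2: Phase locking.** Put $\psi=\vartheta_1-\vartheta_2-\gamma/2$. It starts at $\gamma/2$ and changes by $O(\kappa t_0)$ before time $t_0$. We choose $\kappa$ so that this change is at most $\gamma/4$.

After time $t_0$, and as long as $|\psi|\le\gamma$, the truncation is continuous near the current state. Expanding (12) and (13) gives
$$\omega_1=-\tfrac58\psi-\tfrac\gamma{16}+O(\gamma^3),\qquad\omega_2=\tfrac12\psi+O(\gamma^3). \tag{15}$$
With our parameter choices, both the actual torque and the normalized increment $\sqrt5(\vartheta_i^+-\vartheta_i)/(\mu\kappa)$ are within $\gamma/100$ of the linear expression in (15).

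The difference of the two linear expressions is $-\frac98\psi-\frac\gamma{16}$. A step therefore moves $\psi$ toward zero whenever $\gamma/2\le|\psi|\le\gamma$. Since steps are small, $|\psi|\le\gamma$ holds throughout the run.

**Step 3: Conclusions.** Four times the first linear expression plus five times the second equals $-\gamma/4$. After time $t_0$, the actual torques thus satisfy $4\omega_1+5\omega_2\le-\gamma/8$. By (10), $\mathcal R_s\ge c'\lambda^2\gamma^2$ for an absolute constant $c'>0$.

In the same way, each step decreases $4\vartheta_1+5\vartheta_2$ by at least $\lambda\eta_s\gamma/(8\sqrt5)$. If $\sum_s\eta_s=\infty$, both phases tend to $-\infty$. Meanwhile $X_g=\bar X$ is within $O(\gamma)$ of
$$\tfrac12Un(\vartheta_1)n(\vartheta_1)^\top(V_1+V_2)^\top .$$
This matrix traces a circle of diameter $\sqrt{1+\frac12\cos\gamma}>1$.

It remains to bound $\delta$. Let $u_\perp$ be a unit vector in the range of $U$ orthogonal to $Un(\vartheta_1)$. At all times,
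$$|u_\perp^\top b_i|\le2|\vartheta_i-\vartheta_1|+O(\kappa),\qquad|\vartheta_1-\vartheta_2|\le\tfrac32\gamma.$$
Hence $\sigma_2(\bar X)\le\|u_\perp^\top\bar X\|\le3\gamma+O(\kappa)\le\delta_0$. ∎

## D Proof of Theorem 3

Let $\mathsf G(\xi_1,\xi_2)=\langle\xi_1,\xi_2\rangle$ on $\mathcal T_1\times\mathcal T_2$. This form describes how client 2 senses client 1. It is nondegenerate when $u_1^\top u_2\neq0$ and $v_1^\top v_2\ne0$. Indeed, if $\xi\in\mathcal T_1$ is orthogonal to $\mathcal T_2$, then $\xi v_2=0$ forces $\xi=u_1w^\top$, and $u_2^\top\xi=0$ forces $w=0$. Below, $J$ is the planar rotation by $\pi/2$.

**Step 1: The two influences are not always proportional.** Responsiveness is an open condition and implies that $\Phi$ is not locally constant. We may thus assume that $\Phi(\bar X)=u_0v_0^\top\ne0$.

Write $2\bar X=UV^\top$ with $U=[u_1,u_2]$ and $V=[v_1,v_2]$. For independent $\alpha,\beta\in\mathbb R^2$,
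$$I=\frac{(J\beta)\alpha^\top-(J\alpha)\beta^\top}{\alpha^\top J\beta}.$$
This gives a family of rank-one pairs with the same mean, including the original pair. Their directions are
$$u_1=UJ\beta,\qquad v_1=V\alpha,\qquad u_2=UJ\alpha,\qquad v_2=V\beta.$$
The derivative $D\Phi(\bar X)$ is the same for all of them. Choose a product of two small balls of parameters on which $\mathsf F$ has rank at least two and $\mathsf G$ is nondegenerate.

Suppose that $\mathsf F=c(\alpha,\beta)\mathsf G$ throughout this product. The matrix $u_2v_1^\top$ lies in $\mathcal T_1\cap\mathcal T_2$ and depends only on $\alpha$. Using it in both arguments shows that $c$ depends only on $\alpha$. Using $u_1v_2^\top$ shows that $c$ depends only on $\beta$. So $c$ is a nonzero constant, and for every $w$,
$$\big\langle w(V\alpha)^\top,D\Phi(\bar X)[w(V\beta)^\top]\big\rangle=c\|w\|^2\alpha^\top V^\top V\beta.$$

Both sides are bilinear, so this holds for all $\alpha$ and $\beta$. Take nonzero $w\perp u_0$ and $\alpha=\beta\ne0$ with $V\alpha\perp v_0$. The range of $D\Phi(\bar X)$ lies in the tangent space at $u_0v_0^\top$, so the left side vanishes. The right side does not, a contradiction.

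We can therefore fix a pair $X_i^*=u_iv_i^\top$ at which $\mathsf G$ is nondegenerate, while $\mathsf F$ has rank at least two and is not a multiple of $\mathsf G$. Denote its mean by $\bar X^*$.

**Step 2: Reduction to two planes.** We find linear maps $\Xi_i:\mathbb R^2\to\mathcal T_i$ such that the matrices $F_0,G_0$ of the restricted forms make $F_0G_0^\top$ have no real eigenvalue.

Write $\mathsf F(\xi_1,\xi_2)=\mathsf G(\xi_1,\mathsf C\xi_2)$. The operator $\mathsf C$ on $\mathcal T_2$ is not scalar and has rank at least two. Choose $\xi$ such that $\xi$ and $\mathsf C\xi$ are independent. Since $\dim\mathcal T_2=2d-1>2$, we can choose $\tilde\xi$ outside their span with $\mathsf C\tilde\xi\notin\mathbb R\,\mathsf C\xi$. Set $\Xi_2=[\xi,\tilde\xi]$.

By nondegeneracy, choosing $\Xi_1$ amounts to choosing any linear map $\mathsf P:\mathcal T_2\to\mathbb R^2$, with
$$G_0=\mathsf P[\xi,\tilde\xi],\qquad F_0=\mathsf P[\mathsf C\xi,\mathsf C\tilde\xi].$$
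Require $G_0=I$. The first column $k$ of $F_0$ is still free. The second is either free or equal to a fixed nonzero vector plus a fixed multiple of $k$. In both cases, we can make $F_0$ nonscalar with determinant $\Delta>0$.

A change of bases that preserves $G_0=I$ puts $F_0$ in the companion form $\begin{pmatrix}0&-\Delta\\1&t\end{pmatrix}$. Now multiply the second column of $\Xi_2$ by a small $m>0$. Then $F_0G_0^\top$ has discriminant $t^2m^4-4\Delta m^2<0$, as required.

With $n_i=n(\theta_i)$, it follows that
$$g_1=(Jn_1)^\top F_0n_2,\qquad g_2=n_1^\top G_0Jn_2$$
have no common zero. At a common zero, $G_0^\top n_1\in\mathbb Rn_2$ and $F_0n_2\in\mathbb Rn_1$, so $n_1$ would be a real eigenvector of $F_0G_0^\top$.

**Step 3: The losses.** Write $\Xi_in=(W_in)v_i^\top+u_i(Z_in)^\top$. The eigenvalue condition is open, so after a small perturbation both $[u_i,W_i]$ and $[v_i,Z_i]$ have rank three. Put $\epsilon_1=\epsilon^2$ and $\epsilon_2=\epsilon$. Choose invertible matrices $S_i$ and $\widetilde S_i$ whose first three columns are $\sqrt2[u_i,\epsilon_iW_i]$ and $\sqrt2[v_i,\epsilon_iZ_i]$, respectively. Define
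$$q_0(X)=\|X-I_3\oplus0\|^2+(X_{11}-\tfrac12)^2,\qquad q_i(X)=q_0(S_i^{-1}X\widetilde S_i^{-\top}).$$

The rank-one minimizers of $q_0$ are the matrices $pp^\top$ with $p=(1,n(\theta),0,\dots,0)/\sqrt2$. Moreover, $q_0$ is invariant under conjugation by rotations of coordinates 2 and 3. So $q_i$ has a symmetry of the kind required in Appendix A.2, and it moves along the loop
$$\Gamma_i=\big\{(u_i+\epsilon_iW_in(\theta))(v_i+\epsilon_iZ_in(\theta))^\top\big\}.$$

Finally, take
$$h_1(X)=\langle\Phi(\bar X^*),X\rangle-\tfrac12\|X\|^2,\qquad h_2(X)=\tfrac12\langle X_1^*,X\rangle-\tfrac14\|X\|^2.$$
As $\epsilon\to0$, uniformly on $\Gamma$,
$$\omega_1=\langle\Phi(\bar X)-\Phi(\bar X^*),\dot X_1\rangle=\tfrac12\epsilon^3(g_1+o(1)),$$
$$\omega_2=\tfrac12\langle X_1-X_1^*,\dot X_2\rangle=\tfrac12\epsilon^3(g_2+o(1)).$$
Fix $\epsilon$ so small that these have no common zero. Apply Lemma 2 to a small compact neighborhood of a factorization of a point of $\Gamma$. The flows from this neighborhood stay in small sublevel sets of the $Q_i$, where the reference rule is continuous. For large $L/\lambda$, the losses $Lq_i+\lambda h_i$ are strongly convex. ∎

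## E Proof of Theorem 4

Fix a client and a round, and index its local steps by $k$. Let $g_\circ^k=\nabla\mathcal L_i(z^k;X_g)$. Let $g^k$ be the conditional mean of the update direction, and put $e^k=g^k-g_\circ^k$.

**Step 1: Gradient error.** We claim that
$$\|e^k\|\le\lambda\big(\nu C_Z+\Lambda\|z^k-z^0\|\big). \tag{16}$$
A client that receives $X_g$ has $e^k=0$. In the sketch variant, $e^k=\lambda\pi_{z^k-z^0}(X_g)$, and $\|X_g\|\le C$ gives the claim.

In the server-only variant, put $E=X_g-Y_i$. Since $U^\top\widetilde XV=\widetilde P$, formula (8) gives $Y_iV=\widetilde XV$ and $U^\top Y_i=U^\top\widetilde X$. Hence $\|EV\|_2\le\nu$ and $\|U^\top E\|_2\le\nu$, so $\|\pi_{z^0}(E)\|\le\nu C_Z$. Also,
$$\|E\|_2\le C+(C+\nu)^2/\nu\le\Lambda.$$
The claim follows from $e^k=\lambda\pi_{z^0}(E)+\lambda\pi_{z^k-z^0}(E)$.

The noise terms are martingale differences with second moment at most $\sigma^2$. Writing $S=\sum_k\mathbb E\|g^k\|^2$, we have $\mathbb E\|z^k-z^0\|^2\le2\eta^2\tau(S+\sigma^2)$. By (16),
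$$\sum_k\mathbb E\|e^k\|^2\le2\tau\lambda^2\nu^2C_Z^2+4\lambda^2\Lambda^2\eta^2\tau^2(S+\sigma^2). \tag{17}$$

**Step 2: One-round descent.** On the convex set given by Assumption 3, the product map is $C_Z$-Lipschitz. The gradient of $\mathcal L_i(\cdot\,;X_g)$ with respect to the product has norm at most $L_c+2\lambda C$ there. Thus $\mathcal L_i(\cdot\,;X_g)$ is $\beta$-smooth in the factors on that set. Using
$$2\langle g_\circ^k,g^k\rangle=\|g_\circ^k\|^2+\|g^k\|^2-\|e^k\|^2,$$
its expected change in one step is at most
$$-\frac\eta2\mathbb E\|g_\circ^k\|^2-\frac\eta2(1-\beta\eta)\mathbb E\|g^k\|^2+\frac\eta2\mathbb E\|e^k\|^2+\frac{\beta\eta^2\sigma^2}2 .$$
Sum over $k$, insert (17), and use the two step-size conditions. This gives
$$\frac\eta4\sum_k\mathbb E\big[\|g_\circ^k\|^2+\|g^k\|^2\big]\le\mathbb E\big[\mathcal L_i(z^0;X_g)-\mathcal L_i(z^\tau;X_g)\big]+\eta\tau\Big(\lambda^2\nu^2C_Z^2+2\lambda^2\Lambda^2\sigma^2\eta^2\tau+\frac{\beta\sigma^2\eta}2\Big). \tag{18}$$

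**Step 3: Telescoping.** This step follows Jeon et al. By (11), recomputing $X_g$ cannot increase $\Psi$. Initially $\Psi=\frac1N\sum_if_i(0)$, and by Assumptions 3 and 4 it never falls more than $L_cC$ below this value. Averaging (18) over clients, summing over rounds and dividing by $\eta T\tau/4$ proves the theorem. ∎

**Remark (Bounded factors on the hard instances).** Consider the sketch variant with strongly convex quadratic losses, exact gradients, fixed $\tau$ and $\eta=\Theta(T^{-1/2})$. The conditions $\Psi\le\Psi^{(0)}$ and $\|H(z_i)-H(z_i^{(0)})\|\le1$ bound all factors by some constant $Z$.

Suppose that these conditions hold at the start of every round so far. For large $T$, the factors stay below $Z+1$ during those rounds, so (18) applies with $\sigma=\nu=0$. Thus $\Psi$ does not increase from round to round, and $\sum_s\|g^s\|^2=O(1/\eta)$.

As in (9), a step changes $H$ by $O(\eta\|e^s\|+\eta^2\|g^s\|^2)$. By (16) and Cauchy–Schwarz, $\sum_s\|e^s\|=O(\eta\sqrt{T/\eta})$. The total change of $H$ is therefore $O(\sqrt\eta)$, which is below one for large $T$. The conditions persist by induction, and the average of both residuals is $O(T^{-1/2})$.
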